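# Equitable Partitions of Upper-Bounding Free Energies: A Linear Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concave free energies can be lifted with equitable partitions, because averaging their counting numbers keeps them concave. We ask whether lifting can also keep the guarantee that the energy bounds $\log Z$ from above for all potentials. For energies built from nodes and edges it can, once the partition is equitable on triples. We show that it cannot once triangles are allowed. For every $\varepsilon>0$ we find $\delta>0$ and connected $n$-variable Ising models, of bounded degree and with bounded potentials, with the following property. Every upper-bounding energy that passes the usual counting-number test for concavity, has regions of size $k\le\delta n$, and respects the Weisfeiler–Leman partition of $k$-tuples overestimates $\log Z$ by at least some $D\ge\delta n$. Yet a concave, upper-bounding ground energy on triangles errs by at most $\varepsilon D$. Averaging its counting numbers makes it underestimate $\log Z$ by at least $D$. The size of the error and the range of $k$ are both optimal up to constants.

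## 1 INTRODUCTION

Variational inference replaces the entropy of a graphical model by a weighted sum of local entropies. The weights, called counting numbers, determine what can be promised about the result. Suitable numbers make the objective concave, so that convergent algorithms apply [13]. A smaller set of numbers also makes its optimum an upper bound on the log-partition function. Tree-reweighted (TRW) energies [21] and conditional entropy decompositions [10] are the standard examples.

Lifted inference shrinks the variational problem by grouping indistinguishable variables. Bui et al. [4, 5] group them into orbits of the automorphism group and show that the TRW bound survives without loss. Mladenov and Kersting [16] use equitable partitions, which can be coarser and are easy to compute, and show that concavity survives. They leave open whether averaging counting numbers over such a partition preserves the quality of the approximation. They also ask which further constraints on counting numbers can be handled in lifted form.

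We answer these questions for the constraint of being an upper bound for all potentials on the given graph. Throughout, concavity means the usual sufficient condition on counting numbers. To give lifting every chance, we allow the Weisfeiler–Leman (WL) partitions $\mathcal W_k$ of $k$-tuples. They run from the coarsest equitable partition ($k=2$) to the orbit partition ($k=n$). For energies on nodes and edges, $k=3$ suffices. Our main result is that, for some bounded-degree Ising models and some $\delta>0$:

- **a)** a concave ground energy on triangles gives an upper bound whose error is an arbitrarily small fraction of the next two errors;
- **b)** every concave upper-bounding energy that respects $\mathcal W_k$, with regions of size at most $k\le\delta n$, is too large by $\Omega(n)$;
- **c)** averaging the energy in a) over $\mathcal W_k$, for $3\le k\le\delta n$, gives a value that is too small by $\Omega(n)$.

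The closest earlier lower bounds are due to Cai, Fürer and Immerman [6] and to Atserias and Dawar [1]. The latter give constraint systems that WL of linear dimension cannot distinguish although their optima differ linearly. At low temperature this yields a linear gap in $\log Z$. There, however, the local polytope itself is fooled (cf. [2]), so ground energies fail as well. To our knowledge, no such separation between ground and lifted concave upper bounds was known. We borrow the twisting construction of [6] and the style of expansion argument in [1]. The new step is a twist that removes a linear amount of entropy, in a way that a single conditional entropy decomposition detects.

Section 2 fixes notation. Section 3 states the results and reduces the lower bound to finding a model with two indistinguishable sides. Section 4 constructs the sides as linear networks, and Section 5 turns them into an Ising model.

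## 2 BACKGROUND

**Variational Inference with Regions.** Let $G$ be a pairwise Markov random field (MRF) on a set $V$ of $n$ binary variables, that is, an Ising model. Write $\theta(x)=\sum_i\theta_i(x_i)+\sum_{ij}\theta_{ij}(x_i,x_j)$ and $Z=Z(\theta)=\sum_x e^{\theta(x)}$. Logarithms are natural.

A *region family* $\mathcal R$ is a family of subsets of $V$ that contains all nodes and edges and is closed under taking subsets. We write $\mathcal R_2$ for the nodes and edges, and $\mathcal R_3$ for the nodes, edges and triangles. The local polytope $\mathcal L(\mathcal R)$ consists of the consistent families of distributions $(\mu_R)_{R\in\mathcal R}$. Counting numbers $c$ define

$$\Phi_c(\theta)=\max_{\mu\in\mathcal L(\mathcal R)}\ \theta^T\mu+\widehat H_c(\mu),\qquad \widehat H_c(\mu)=\sum_{\emptyset\ne R\in\mathcal R}c_R\,H(\mu_R).\tag{1}$$

An *$\mathcal R$-tuple* is a tuple $t=(t_1,\dots,t_j)$ of distinct variables whose underlying set $[t]$ is a region. Let $H_t(\mu)$ be the conditional entropy of $X_{t_1}$ given the other entries. It is nonnegative and concave in $\mu$. We call $(\mathcal R,c)$ a **concave energy** if it has a *certificate*, meaning numbers $a_t\ge0$ on the $\mathcal R$-tuples with

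$$c_R=\sum_{[t]=R}a_t-\sum_{[t]\setminus\{t_1\}=R}a_t .\tag{2}$$

Then $\widehat H_c=\sum_t a_tH_t$. By the chain rule, this is the usual sufficient condition for concavity [13]. For $\mathcal R_2$ it defines the set $\mathcal C(G)$ of [16].

An energy is **valid** if $\Phi_c(\theta')\ge\log Z(\theta')$ for all potentials $\theta'$ on the graph of $G$. For example, order the variables. For each $i$, give weight 1 to one tuple that starts with $i$ and continues with earlier variables. By the chain rule, $\widehat H_c$ is then at least the entropy of any distribution with the given marginals, so the energy is valid. This is a *conditional entropy decomposition* [10].

**Equitable Partitions of Tuples.** A partition $\mathcal P$ of all tuples of length at most $k$, with repetitions allowed, is **$k$-equitable** if:

- (E1) tuples in one class have the same length, the same pattern of equal entries, and the same edges and potentials in corresponding positions;
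- (E2) permuting positions maps classes onto classes;
- (E3) deleting the last entry maps each class onto a class, with fibres of equal size.

Start from (E1) and split classes only when (E2) or (E3) requires it. This produces a $k$-equitable partition $\mathcal W_k$ that every other one refines. It is the partition given by $(k-1)$-dimensional WL, or equivalently by $k$-variable counting logic [6].

For a function $f$ on tuples, let $\bar f$ be its average over classes. Conditions (E2) and (E3) give two rules.

- (A1) If $t$ is uniform in its class, then each subtuple of $t$, in any order, is uniform in its class.
- (A2) The average of $t\mapsto\sum_v f(t,v)$ is $t\mapsto\sum_v\bar f(t,v)$.

An energy **respects** $\mathcal P$ if its regions have size at most $k$, and both the condition $[t]\in\mathcal R$ and the number $c_{[t]}$ depend only on the class of $t$. We use the same word for $\mathcal R$ alone. We also use it for $\mu$, reading $\mu_t$ as a distribution on $\{0,1\}^j$.

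## 3 EQUITABLE PARTITIONS OF UPPER-BOUNDING ENERGIES

We first record what does lift. The following extends Theorem 4 and Lemma 5 of [16] to regions.

**Lemma 1** (Averaging keeps concavity)**.** *Let $\mathcal P$ be $k$-equitable, let $\mathcal R$ respect $\mathcal P$, and let $a$ be a certificate for $c$. Then $\bar a$ is a certificate for $\bar c$, and*

$$\Phi_{\bar c}(\theta)=\max\{\theta^T\mu+\widehat H_c(\mu):\ \mu\in\mathcal L(\mathcal R)\text{ respects }\mathcal P\}\le\Phi_c(\theta).$$

*Proof.* By (E2) and (A2), the linear map (2) commutes with averaging. If $\mu\in\mathcal L(\mathcal R)$, then $\bar\mu\in\mathcal L(\mathcal R)$ by (A1), and $\theta^T\bar\mu=\theta^T\mu$ by (E1). Concavity of conditional entropy gives

$$\sum_t\bar a_tH_t(\mu)\le\sum_t\bar a_tH_t(\bar\mu)=\sum_t a_tH_t(\bar\mu),$$

with equality if $\mu$ respects $\mathcal P$. □

Thus averaging can only lower the value, and the question is whether the value remains an upper bound. On nodes and edges this follows from Edmonds' branching theorem [8]: if every nonempty set of non-root nodes of a digraph is entered by capacity at least 1, then the capacities dominate a convex combination of spanning arborescences.

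**Proposition 2** (Nodes and edges lift)**.** *If a concave energy on $\mathcal R_2$ is valid, then so is its average over $\mathcal W_3$.*

*Proof.* Add a root $\rho$. Give the arc $\rho\to i$ capacity $a_{(i)}$ and the arc $j\to i$ capacity $a_{(i,j)}$. For $\emptyset\ne S\subseteq V$, take the potentials $-sx_i$ for $i\notin S$ and $-s[x_i\ne x_j]$ for edges inside $S$. Then $Z\ge2$. Letting $s\to\infty$, validity yields a $\mu$ with $\widehat H_c(\mu)\ge\log2$ under which variables outside $S$ are constant and neighbours in $S$ agree. Only arcs entering $S$ have $H_t(\mu)>0$, and $H_t\le\log 2$. So $S$ is entered by capacity at least 1.

Hence each $v$ receives a unit flow from $\rho$. Regard these flows as functions of the tuples $(v,i)$ and $(v,i,j)$, and average them over $\mathcal W_3$. By (A2) they remain unit flows, and by (A1) they obey the capacities $\bar a$. So $\bar a$ dominates a convex combination of arborescences. Each arborescence is a conditional entropy decomposition, and validity follows. □

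With triangles, no sublinear level of the hierarchy suffices.

**Theorem 3** (Lifted upper bounds lose a linear amount)**.** *For every $\varepsilon>0$ there are $\delta>0$ and arbitrarily large connected Ising models, whose degrees and potentials are bounded in terms of $\varepsilon$ alone, with the following properties. If the model has $n$ variables, there is a number $D\ge\delta n$ such that:*

**a)** *Some conditional entropy decomposition $c^\circ$ on $\mathcal R_3$ satisfies $\log Z\le\Phi_{c^\circ}(\theta)\le\log Z+\varepsilon D$.*

**b)** *For $2\le k\le\delta n$, every valid concave energy $(\mathcal R,c)$ that respects $\mathcal W_k$ satisfies $\Phi_c(\theta)\ge\log Z+D$.*

**c)** *For $3\le k\le\delta n$, the average $\bar c^\circ$ of $c^\circ$ over $\mathcal W_k$ satisfies $\Phi_{\bar c^\circ}(\theta)\le\log Z-D$.*

The theorem is sharp in three ways.

- The error cannot exceed $O(n)$, since $\widehat H=\sum_iH(\mu_i)$ is valid and always liftable.
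- For $k=n$, the average of $c^\circ$ is a mixture of its images under automorphisms. It is therefore valid, and by Lemma 1 it is no worse than $c^\circ$.
- By Proposition 2, $\mathcal R_3$ cannot be replaced by $\mathcal R_2$ when $\varepsilon<1$.

Part b) rests on the following principle: a valid energy that cannot tell two sides apart must charge both for the larger one.

**Lemma 4** (Two sides)**.** *Let $V$ be split into sides $A$ and $B$, joined by one edge whose potential has values in $[-1,0]$. Let $\theta_B$ and $Z_B$ be the potentials and partition function of $B$ alone. Let $\mathcal P$ be $k$-equitable. Suppose that tuples in one class agree on which positions lie on a common side, and that every class of one-sided tuples has equally many members in $A$ and in $B$. Then every valid concave energy that respects $\mathcal P$ has*

$$\Phi_c(\theta)\ge2\log Z_B-1 .$$

*Proof.* By Lemma 1 we may take a certificate $a$ that is constant on classes. Let $t^*$ be the subtuple of those entries of $t$ that lie on the side of $t_1$. For one-sided $r$ put $a^*_r=\sum_{t^*=r}a_t$. On each class, $t\mapsto t^*$ deletes a fixed set of positions. So $a^*$ is constant on classes, by (E2) and (E3). Call $\mu$ a *product* if $\mu_R=\mu_{R\cap A}\otimes\mu_{R\cap B}$ for all $R$. For a product,

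$$\widehat H_c(\mu)=\sum_r a^*_rH_r(\mu).\tag{3}$$

Apply validity to the potentials $\theta_B(x)-s\sum_{i\in A}x_i$, whose partition function is at least $Z_B$. As $s\to\infty$, the maximizers in (1) have a limit point $\nu$ under which all variables of $A$ are zero. This $\nu$ is a product, so

$$\theta_B^T\nu+\sum_{r\text{ in }B}a^*_rH_r(\nu)\ge\log Z_B .\tag{4}$$

For each one-sided $\mathcal R$-tuple $r$, on either side, let $\mu_r$ be the average of $\nu_{r'}$ over the members $r'$ of its class that lie in $B$. These distributions are consistent by (E2) and (E3). Extend them to a product $\mu\in\mathcal L(\mathcal R)$. One-sided classes are split evenly between the sides, so $\theta^T\mu\ge2\theta_B^T\nu-1$. For the same reason, (3) and concavity give $\widehat H_c(\mu)\ge2\sum_{r\text{ in }B}a^*_rH_r(\nu)$. Now apply (4). □

## 4 TWISTED LINEAR NETWORKS

We need two indistinguishable sides such that few variables determine all of $A$, while $B$ has many more solutions. That a determining set bounds the entropy is familiar from guessing games [18]. The difficulty is to make the gap linear.

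**Codes.** We use Tanner codes whose local codes multiply well. Such codes are studied in [7, 11, 14]. Codes from modular forms evaluated at superspecial points appear in [15]. We need constant degree and a sharp rate, so we derive a suitable family from classical geometry. It is only a tool here, and we claim no priority for it.

**Fact 5** (Hilbert modular surfaces)**.** *Let $p\ge7$ be a prime with $p\equiv\pm2\pmod5$. Let $X_j$, for $j\ge2$, be a tower of connected Hilbert modular surfaces for $\mathbb Q(\sqrt5)$ over $\overline{\mathbb F}_p$, of full level $3^j$. Let $\omega$ be the determinant of the Hodge bundle.*

1. *The maps $X_j\to X_2$ are finite étale of unbounded degree. They are compatible with $\omega$ and with the Hasse invariant.*
2. *$X_j$ has a smooth projective compactification $Y$, with boundary divisor $\partial$, to which $\omega$ extends. Its canonical class is $2\omega-\partial$, and $\chi(\mathcal O_Y)\ge1$.*
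3. *The Hasse invariant is a section of $\omega^{p-1}$ whose divisor $S$ is reduced and disjoint from $\partial$. It consists of two families of pairwise disjoint smooth rational curves, which cross transversally. Each curve has $p^2+1$ crossing points and self-intersection $-2p$.*

For items 1 and 2 see [17] and [19, §2]. The inequality holds because $Y$ is the reduction of a complex surface of irregularity zero [9, Ch. IV]. For item 3 see [3, 12], and also [19, §1] and [20, Example 1.8].

Fix such a prime $p\ge17$, and put

$$w=\lfloor p/4\rfloor,\qquad\Delta=p^2+1,\qquad d=w(p-1)+1\le p^2/4 .$$

We write $E(u)$ for the edges at a vertex $u$, and $*$ for the coordinatewise product.

**Lemma 6** (Codes)**.** *There are arbitrarily large finite fields $\mathbb F$ for which the following holds. There are arbitrarily large $\Delta$-regular bipartite multigraphs $K=(U,E)$, with $d$-dimensional codes $L_u\subseteq\mathbb F^{E(u)}$, such that:*

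1. *the second largest adjacency eigenvalue of $K$ is at most $2p$;*
2. *any $d$ coordinates determine a word of $L_u$, and hence any $\Delta-d$ coordinates determine a word of $L_u^\perp$;*
3. *every nonzero word in the span of $L_u*L_u$ has weight greater than $8p$;*
4. *the code $C=\{y\in\mathbb F^E:\ y|_{E(u)}\in L_u\text{ for all }u\}$ has dimension $\gamma\ge w(w-2)|U|/2$.*

*Proof.* Let $U$ be the set of curves in $S$ and $E$ the set of crossing points. The intersection matrix of the curves is the adjacency matrix minus $2p$ times the identity. By the Hodge index theorem it has at most one positive eigenvalue. This gives item 1.

For each curve $u$ we have $S\cdot u=(p-1)^2$. Hence $S$ is nef, $\omega\cdot u=p-1$, $\omega\cdot\omega=|U|$ and $\omega\cdot\partial=0$. Trivialize $\omega$ at the crossing points of $X_2$ and pull these trivializations back. Let $L_u$ consist of the values on $E(u)$ of the sections of $\omega^w|_u\cong\mathcal O_{\mathbb P^1}(d-1)$. A nonzero section has at most $d-1$ zeros, which gives item 2. A nonzero section of $\omega^{2w}|_u$ has at most $2d-2$ zeros, and $\Delta-2d+2>8p$. This gives item 3.

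The divisor $(2-w)\omega-\partial$ has negative intersection with the nef divisor $S$. So $h^2(Y,\omega^w)=0$ by Serre duality, and Riemann–Roch gives

$$h^0(Y,\omega^w)\ge\chi(\mathcal O_Y)+w(w-2)|U|/2 .$$

Evaluation at $E$ maps these sections into $C$, and it is injective. Indeed, a section that vanishes on $E$ vanishes on every curve $u$, since $d-1<\Delta$. It is then the Hasse invariant times a section of $\omega^{w-p+1}$. That bundle has negative intersection with $S$, so the section is zero. This gives item 4 over $\overline{\mathbb F}_p$.

Finally, $\mathbb P^1$ is simply connected, so each curve in $X_j$ maps isomorphically onto a curve in $X_2$. Every $L_u$ is therefore a copy of one of finitely many codes. Take any finite field $\mathbb F$ over which these are defined. Dimensions of solution spaces do not change under field extension. □

Let $C'$ be defined like $C$, but with the local codes $L_u^\perp$. Let $C^+$ and $C^-$ be the direct sums of the $L_u$ over the two parts of $K$. Then $C=C^+\cap C^-$ and $C'=(C^++C^-)^\perp$. Hence

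$$\dim C'=m+\gamma,\qquad\text{where }m=|E|-d|U|.\tag{5}$$

**The Twist.** Given a linear order on $U$, call an edge at $u$ *forward* if its other end comes later, and *backward* otherwise. Let $o_u$ be the number of forward edges at $u$.

**Lemma 7.** *If $|U|\ge\Delta$, then some order satisfies $\iota:=\sum_u(d-o_u)_+\le(p^2/32+3p/2)|U|$.*

*Proof.* Order the vertices by independent uniform times in $[0,1]$. Let $\sigma_u^2$ be the sum of the squared edge multiplicities at $u$. Given that $u$ has time $1-s$, the count $o_u$ has mean $s\Delta$ and variance at most $\sigma_u^2/4$. Therefore

$$\mathbb E(d-o_u)_+\le\int_0^1(d-s\Delta)_+\,ds+\frac{\sigma_u}2=\frac{d^2}{2\Delta}+\frac{\sigma_u}2\le\frac{p^2}{32}+\frac{\sigma_u}2 .$$

The sum $\sum_u\sigma_u^2$ is the sum of the squared eigenvalues of $K$. The spectrum is symmetric, so this is at most $2\Delta^2+4p^2|U|\le9p^2|U|$. Cauchy–Schwarz gives $\sum_u\sigma_u\le3p|U|$. □

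Fix such an order. At each $u$, choose a set $I_u$ of $(d-o_u)_+$ backward edges and a set $J_u$ of $(o_u-d)_+$ forward edges. Let $O_u$ consist of $J_u$ and the backward edges outside $I_u$. Then $|O_u|=\Delta-d$. The unions $I=\bigcup_u I_u$ and $J=\bigcup_u J_u$ are disjoint unions, so $|I|=\iota$ and $|J|=m+\iota$.

Each side has a *twist* $b=(b_u)_{u\in U}$ with $b_u\in\mathbb F^{E(u)}$. On side $A$, $b_u$ is the indicator vector of $I_u$. On side $B$, $b_u=0$.

**The Networks.** Put $\Gamma_u=(L_u*L_u)^\perp$. Each side has $\mathbb F$-valued *symbols* $y_e$ and $z_{e,\xi}$, for $e\in E$ and $\xi\in\mathbb F$. Its *rules* each express one symbol as a linear function of others.

- (R1) For $u\in U$, $Q\subset E(u)$ of size $d$, and $e\in E(u)\setminus Q$: the symbol $y_e$ is computed from $(y_f)_{f\in Q}$ as in $L_u$.
- (R2) For $u\in U$, $g\in\Gamma_u$, $Q\subset E(u)$ of size $\Delta-d$, and $e\in E(u)\setminus Q$: the symbol $z_{e,\,g_e+b_{u,e}}$ is computed from $(z_{f,\,g_f+b_{u,f}})_{f\in Q}$ as in $L_u^\perp$.
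- (R3) For all $e$, $\xi$ and $\zeta\ne0$: $z_{e,\xi+\zeta}=z_{e,\xi}+\zeta y_e$.
- (R4) For all $e$ and $\xi$: $y_e=z_{e,\xi+1}-z_{e,\xi}$.

The *seeds* of $A$ are the symbols $z_{e,0}$ with $e\in J$. The seeds of $B$ are these together with the symbols $y_e$ with $e\in I$.

**Lemma 8** (Solutions and seeds)**.**

1. *Side $B$ has a solution space of dimension $m+2\gamma$ or more. Side $A$ has a space of solutions with $y=0$ of dimension $m+\gamma$.*
2. *On each side, all symbols can be computed from the seeds by successive rules.*
3. *$\gamma\le\iota$.*

*Proof.* On $B$, take $y\in C$ and $z\in C'$, and set $z_{e,\xi}=z_e+\xi y_e$. Only (R2) needs checking. For $y'\in L_u$ we have $\langle g*y,y'\rangle=\langle g,y*y'\rangle=0$ on $E(u)$. So $z+g*y$ restricts to a word of $L_u^\perp$, as required. On $A$, take $y=0$ and $z_{e,\xi}=z_e$. The dimensions follow from (5).

For item 2, first visit the vertices in increasing order. At $u$, apply (R2) with $g=0$ and $Q=O_u$ to obtain $z_{e,b_{u,e}}$ for all $e\in E(u)$. The inputs are the symbols $z_{f,0}$ with $f\in O_u$. Each is a seed or was obtained at the earlier end of $f$, because twists vanish on forward edges.

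After this pass every $z_{e,0}$ is known. On $A$ we also know $z_{e,1}$ for $e\in I$, so (R4) gives $y_e$ for $e\in I$. On $B$ these $y_e$ are seeds.

Now visit the vertices in decreasing order. At $u$, the symbols $y_e$ are known on the forward edges and on $I_u$. These are at least $d$ edges, so (R1) gives the rest. Finally, (R3) gives all $z_{e,\xi}$.

The decreasing pass also shows that a word of $C$ is determined by its values on $I$. This is item 3. □

Put $N=p^2|U|/32$. Lemmas 6–8 give

$$(1-O(1/p))N\le\gamma\le\iota\le(1+O(1/p))N,\tag{6}$$

with absolute constants. So $A$ has $m+\iota$ seeds, while the solution space of $B$ has about $N$ more dimensions than that.

**Local Symmetries.** Let $T\subseteq U$, and take two sides, possibly equal, with twists $b$ and $b'$. A *$T$-shift* from the first to the second assigns a value $h_e\in\mathbb F$ to every edge touching $T$, such that

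$$h|_{E(u)}+b_u-b'_u\in\Gamma_u\qquad\text{for all }u\in T.\tag{7}$$

Call $T$ *closed* if every vertex outside $T$ has fewer than $4p$ edges into $T$. The *closure* $\operatorname{cl}(T)$ is obtained by repeatedly adding vertices that violate this condition. It is the least closed superset of $T$. The empty set is closed. Put $k_0=\lfloor|U|/(3p)\rfloor$, and assume $k_0\ge3$.

**Lemma 9** (Shifts extend)**.** *If $|T|\le k_0$, then $|\operatorname{cl}(T)|\le2k_0$. If $T$ is closed, $T\subseteq T'$ and $|T'|\le2k_0$, then every $T$-shift extends to a $T'$-shift.*

*Proof.* By the eigenvalue bound, a set of $s\le|U|/p$ vertices spans at most $\frac12(\Delta s^2/|U|+2ps)\le2ps$ edges. Suppose the closure process added $|T|+1$ vertices. We would then have a set of $2|T|+1\le|U|/p$ vertices spanning at least $4p(|T|+1)$ edges, a contradiction.

The same bound shows that every nonempty subset of $T'$ induces a subgraph with a vertex of degree at most $4p$. So we can order $T'\setminus T$ such that each vertex has at most $4p$ edges to its predecessors. When we reach $u$, fewer than $8p$ of its edges have values. By Lemma 6(3), no nonzero word of $\Gamma_u^\perp$ is supported on these edges. Hence $\Gamma_u$ projects onto them surjectively, and we can choose the remaining values to satisfy (7). □

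## 5 FROM NETWORKS TO ISING MODELS

**The Model.** Let $q=|\mathbb F|$ and $\ell=\lceil\log_2q\rceil$. Encode $\mathbb F$ by the $\ell$-bit expansions of $0,\dots,q-1$, with zero encoded as zero. Each symbol becomes $\ell$ binary variables.

Replace each rule by a circuit of NOT gates and two-input AND gates that computes it on valid encodings. Each circuit has its own private variables. It touches the bits of its input and output symbols only through NOT gates whose other variable is private. We use one fixed circuit for each linear map, ordering the inputs in (R1) and (R2) by a fixed order on $E$. In particular, the circuit does not depend on $g$, on $\xi$ or on the side. By adding gates with unused outputs, we make each circuit connected and make it touch all bits of its symbols.

Two variables are adjacent if they share a gate. The penalty of a gate is

$$[x=x']\quad\text{for }x'=\neg x,\qquad\qquad xx'-2xx''-2x'x''+3x''\quad\text{for }x''=x\wedge x'.$$

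Penalties are pairwise. They vanish when the gate is satisfied and are at least 1 otherwise.

Call the bits of the symbols $y_e$ with $e\in I$ *marked*, on both sides. Each bit $i$ of a symbol $y_e$ has a *twin* $i'$ on the other side. Join one pair of twins $i_0,i_0'$ by an edge, and define

$$\theta(x)=-\beta\sum_{\text{gates}}\text{penalty}(x)-\lambda\sum_{i\text{ marked}}x_i-[x_{i_0}\ne x_{i_0'}].$$

The model is connected, because $K$ is connected by Lemma 6(1). Its degrees and the ratio $n/|U|$ are bounded in terms of $p$ and $q$. Its potentials are bounded in terms of $p$, $q$, $\beta$ and $\lambda$.

**Lemma 10** (The sides are indistinguishable)**.** *The model has a $k_0$-equitable partition $\mathcal P$ that satisfies the hypotheses of Lemma 4 and puts twins in the same class.*

*Proof.* Give each variable a *home* in $U$. Private variables of (R1) and (R2) at $u$ have home $u$. All other variables belong to an edge $e$, and their home is the earlier end of $e$. Let $V_T$ be the set of variables, on both sides, with home in $T$.

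A $T$-shift $h$ maps the variables of $V_T$ on one side to those on its target side, as follows.

- It preserves $y_e$ and the circuits of (R1).
- It replaces $\xi$ by $\xi+h_e$ in $z_{e,\xi}$ and in the circuits of (R3) and (R4).
- It replaces $g$ by $g+h|_{E(u)}+b_u-b'_u$ in the circuits of (R2). This lies in $\Gamma_u$ by (7).

The image of an (R2) circuit is attached at the indices $g_e+b_{u,e}+h_e$, so attachments are preserved. Every edge within a side belongs to the circuit of a private endpoint. The only unary potentials on symbol bits are those on marked bits. Hence the map preserves homes, edges and potentials.

A *symmetry over $T$* either keeps or exchanges the two sides, and acts on each side by a $T$-shift to its target. The symmetries over $T$ form a group acting on $V_T$. They also preserve the joining edge, whenever it lies in $V_T$.

For a tuple $t$ of length at most $k_0$, let $T(t)$ be the closure of the set of its homes. Define the class of $t$ to be its orbit under the symmetries over $T(t)$. Homes are preserved, so this is a partition, and it satisfies (E1) and (E2).

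For (E3), let $t$ lie in the class $\mathcal Q$, and let $r$ be $t$ without its last entry. Then $T(r)\subseteq T(t)$. Symmetries over $T(t)$ restrict to $T(r)$, so deletion maps $\mathcal Q$ into the class of $r$. By Lemma 9, each symmetry over $T(r)$ extends to $T(t)$. The extension maps the fibre over $r$ bijectively onto the fibre over the image of $r$. This proves (E3).

Symmetries preserve the relation of lying on a common side. By Lemma 9 applied to $\emptyset\subseteq T(t)$, some symmetry over $T(t)$ exchanges the sides. So one-sided classes are split evenly, and twins are equivalent. □

*Proof of Theorem 3.* Put

$$\lambda=\min(\varepsilon,2/5),\qquad\eta=\lambda^2/16,\qquad M=N\ell,\qquad D=\lambda M/4 .$$

Also put $\kappa=(m+\iota)\ell\log2$ and $\Xi=2\kappa+M\log2$. We choose $p$, then $q$, then $\beta$ sufficiently large in terms of $\eta$, and let $|U|$ grow. Both $D$ and $k_0$ are then at least $\delta n$ for some $\delta=\delta(\varepsilon)>0$.

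**Partition functions.** Each solution of a network extends to a configuration of its side with zero penalty. On $A$, Lemma 8 gives $Z_A\ge q^{m+\gamma}$.

On $B$, draw a solution uniformly from the space of dimension $m+2\gamma$ built in Lemma 8. Each $y_e$ is uniform or identically zero, so each marked bit has mean at most $1/2$. Jensen's inequality gives $Z_B\ge q^{m+2\gamma}e^{-\lambda\iota\ell/2}$.

Now use (6), together with $\log q\ge(\ell-1)\log2$ and $m+2\gamma=O(N)$. Up to errors $O((1/p+1/\ell)M)$, we obtain

$$\log Z_A\ge\kappa,\qquad\log Z_B\ge\kappa+(\log2-\lambda/2)M .$$

For large $p$, $q$ and $|U|$ it follows that

$$\log Z\ \ge\ \log Z_A+\log Z_B-1\ \ge\ \Xi-(\lambda/2+\eta)M,\tag{8}$$

$$2\log Z_B-1\ \ge\ \Xi+(\log2-\lambda-\eta)M.\tag{9}$$

**Proof of a).** By Lemma 8, we can order the variables so that each is either a bit of a seed or the output of a chosen gate with earlier inputs. The private variables of unused circuits go last. Let $c^\circ$ take the entropy of each seed bit, and the conditional entropy of every other variable given the inputs of its chosen gate. This is a conditional entropy decomposition on $\mathcal R_3$, so it is valid.

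Let $h_2$ be the binary entropy. We use

$$\max_\pi\,[h_2(\pi)-s\pi]=\log(1+e^{-s})\le\log2-s/2+s^2/8 .\tag{10}$$

Fix $\mu\in\mathcal L(\mathcal R_3)$. Every gate is a region, so its expected penalty is at least the probability $\pi$ that it is violated. For a chosen gate, the conditional entropy is at most $h_2(\pi)$. Its total contribution is therefore at most $\log(1+e^{-\beta})\le e^{-\beta}$. Other gates and the joining edge contribute at most zero.

The seeds $z_{e,0}$ of the two sides contribute at most $2\kappa$. The remaining seed bits are exactly the marked bits of $B$. Writing $\pi_i=\mu_i(1)$, we get

$$\theta^T\mu+\widehat H_{c^\circ}(\mu)\le2\kappa+ne^{-\beta}+\sum_{i\in B\text{ marked}}\big[h_2(\pi_i)-\lambda\pi_i-\lambda\pi_{i'}\big].\tag{11}$$

The sum has $\iota\ell=(1+O(1/p))M$ terms. Choose $\beta$, independently of $|U|$, so that $ne^{-\beta}\le\eta M/2$. Dropping the terms $\lambda\pi_{i'}$ and using (10) with $s=\lambda$ gives

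$$\Phi_{c^\circ}(\theta)\le\Xi+(-\lambda/2+\lambda^2/8+\eta)M.\tag{12}$$

By (8), the error is at most $\lambda^2M/4=\lambda D\le\varepsilon D$.

**Proof of b).** Restricted to tuples of length at most $k$, the partition $\mathcal P$ of Lemma 10 is $k$-equitable, so it refines $\mathcal W_k$. An energy that respects $\mathcal W_k$ therefore respects $\mathcal P$. Lemma 4, (9) and (12) give

$$\Phi_c(\theta)-\log Z\ \ge\ \Phi_c(\theta)-\Phi_{c^\circ}(\theta)\ \ge\ (\log2-\lambda/2-\lambda^2/4)M\ \ge\ D .$$

**Proof of c).** The family $\mathcal R_3$ respects $\mathcal W_k$ by (E1). By Lemma 1, it suffices to bound (11) for $\mu$ that respect $\mathcal W_k$. Twins are equivalent, so $\pi_i=\pi_{i'}$ for such $\mu$. Using (10) with $s=2\lambda$ gives

$$\Phi_{\bar c^\circ}(\theta)\le\Xi+(-\lambda+\lambda^2/2+\eta)M .$$

By (8) and $\lambda\le2/5$,

$$\log Z-\Phi_{\bar c^\circ}(\theta)\ge(\lambda/2-5\lambda^2/8)M\ge D. \qquad\square$$

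## 6 CONCLUSIONS

Averaging over equitable partitions keeps an energy concave for regions of any size. On nodes and edges it also keeps the upper bound, once the partition is equitable on triples. With triangles it can destroy the bound, even on bounded-degree Ising models and at a linear level of the WL hierarchy. No other liftable concave energy repairs the damage: every valid one is off by an exponential factor in $Z$, however its regions and counting numbers are chosen within that level.

The result is a worst-case one, and we have not tried to optimize its constants. Part b) also uses two assumptions: concavity is certified by counting numbers, and validity is required for all potentials on the graph. We do not know whether the bound persists for nonconcave energies, or when validity is required only for potentials that respect the partition.

## References

[1] A. Atserias and A. Dawar. Definable inapproximability: new challenges for Duplicator. *J. Logic Comput.*, 29(8), 2019.

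[2] A. Atserias and E. Maneva. Sherali–Adams relaxations and indistinguishability in counting logics. *SIAM J. Comput.*, 42(1), 2013.

[3] E. Bachmat and E. Z. Goren. On the non ordinary locus in Hilbert–Blumenthal surfaces. *Math. Ann.*, 313, 1999.

[4] H. H. Bui, T. N. Huynh, and S. Riedel. Automorphism groups of graphical models and lifted variational inference. In *UAI*, 2013.

[5] H. H. Bui, T. N. Huynh, and D. Sontag. Lifted tree-reweighted variational inference. In *UAI*, 2014.

[6] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

[7] I. Dinur, S. Liu, and R. Y. Zhang. New codes on high dimensional expanders. arXiv:2308.15563, 2023.

[8] J. Edmonds. Edge-disjoint branchings. In *Combinatorial Algorithms*. Algorithmics Press, 1973.

[9] G. van der Geer. *Hilbert Modular Surfaces*. Springer, 1988.

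[10] A. Globerson and T. Jaakkola. Approximate inference using conditional entropy decompositions. In *AISTATS*, 2007.

[11] L. Golowich, I. Tamo, and G. Zhu. Improved transversal non-Clifford gates from cup products. arXiv:2609.27801, 2026.

[12] E. Z. Goren. Hasse invariants for Hilbert modular varieties. *Israel J. Math.*, 122, 2001.

[13] T. Heskes. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. *JAIR*, 26, 2006.

[14] S. Kopparty and I. Tamo. Algebraic expander codes. arXiv:2603.24788, 2026.

[15] Y. Maeda. Asymptotically good codes from Siegel modular varieties. arXiv:2611.14125, 2026.

[16] M. Mladenov and K. Kersting. Equitable partitions of concave free energies. In *UAI*, 2015.

[17] M. Rapoport. Compactifications de l'espace de modules de Hilbert–Blumenthal. *Compositio Math.*, 36, 1978.

[18] S. Riis. Information flows, graphs and their guessing numbers. *Electron. J. Combin.*, 14, 2007.

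[19] Y. Tian and L. Xiao. $p$-adic cohomology and classicality of overconvergent Hilbert modular forms. *Astérisque*, 382, 2016. arXiv:1308.0779.

[20] Y. Tian and L. Xiao. Tate cycles on some quaternionic Shimura varieties mod $p$. *Duke Math. J.*, 168, 2019. arXiv:1410.2321.

[21] M. J. Wainwright, T. Jaakkola, and A. S. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. Inform. Theory*, 51(7), 2005.
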